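# Worst-Case Error of Discrete-Valued Vector Reconstruction under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Hayakawa and Hayashi bounded the error of sum-of-absolute-value (SOAV) optimization by means of the restricted isometry property (RIP). In this paper, we replace their bound with a description of the errors that RIP permits. For every fixed vector, we give a variational formula for the smallest norm of its image under real matrices with a given restricted isometry constant. The formula is exact up to a shift of one in the order of RIP. Up to the same shift, it determines for any regularizer and noise level all errors of *admissible points*, that is, feasible points whose cost does not exceed that of the true vector. For SOAV with arbitrary nonnegative coefficients, we obtain an explicit recovery condition that is sharp to within $5/4$ in the order, together with an error bound that vanishes with the noise. For regularizers with positive slopes off the support, we also give a closed-form noise level that limits the number of symbol errors. For admissible points, this level is asymptotically optimal in a regime with constant slopes on and off the support, high order, and few errors.

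**key words:** *discrete-valued vector reconstruction, sum-of-absolute-value optimization, restricted isometry property, worst-case error, symbol error*

## 1. Introduction

Signal detection in massive multiple-input multiple-output (MIMO) systems requires the estimation of a discrete-valued vector from noisy linear measurements. Hayakawa and Hayashi [1] correct a tentative decision by applying sum-of-absolute-value (SOAV) optimization [2] to its error, which is both sparse and discrete. They analyze this method by extending an argument of Candès [3] based on the restricted isometry property (RIP). Their bound contains a term that remains in the absence of noise, and it has no converse.

Sharper RIP results are available for related problems. For $\ell_1$ optimization, the thresholds of Cai and Zhang [4] and of Zhang and Li [5] are optimal for large sparsity and unrestricted dimension. They have recently been extended to the LASSO [6]. Weighted regularizers are treated in [7]–[9], and finite-valued signals in [10]. For a general regularizer, Traonmilin, Gribonval, and Vaiter [11], [12] bound the sharp RIP constant from above and below, and the lack of an expression for this constant is pointed out in [13]. Each of these sharp thresholds concerns a particular regularizer and says when recovery is possible. It does not say which errors can occur.

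This paper answers the latter question up to a shift of one in the order of RIP. For every vector $\xi$, we determine how small $\|H\xi\|_2$ can be under RIP (Theorem 1). This gives, for any regularizer, the errors of all feasible points that cost no more than the true vector (Theorem 2). For SOAV, we derive an explicit recovery condition for arbitrary coefficients and dimension (Theorem 3). We also give closed-form bounds on the error and, when the slopes off the support are positive, on the number of wrong symbols (Theorem 4). The latter bound is asymptotically optimal under the assumptions of Theorem 5. With noise, our converses concern the feasible points just described, and not necessarily the minimizer.

Several ingredients come from earlier work. Optimization over the Gram matrix is used for RIP counterexamples in [14] and, with semidefinite duality, for low-rank problems in [15]. Averaging over sparse vectors follows [4], and the counterexamples for Theorems 3 and 5 have the projection form of [4], [14]. The constraint in our formula is related to the $k$-support norm [16], and Lemma 1 uses an extremal argument in the manner of Motzkin and Straus [17].

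We use the following notation. For an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere, and $\mathbf 1_T$ is the indicator vector of $T$. A vector with at most $s$ nonzero elements is called $s$-sparse. We write $t_+=\max(t,0)$, and $G\succeq0$ means that $G$ is positive semidefinite. The identity matrix is $\mathbf I$.

## 2. System Model

Let $\mathbb B=\{b_0,\dots,b_L\}\subset\mathbb R$ be an alphabet with $b_0=0$ and minimum spacing $D$. We observe $y=He+v$, where $e\in\mathbb B^N$, $H$ is a real matrix, and $\|v\|_2\le\varepsilon$. For coefficients $q_{\ell,j}\ge0$, put

$$f(x)=\sum_{j=1}^Nf_j(x_j),\qquad f_j(t)=\sum_{\ell=0}^Lq_{\ell,j}|t-b_\ell|,\qquad Q_j=\sum_{\ell=0}^Lq_{\ell,j}. \tag{1}$$

The SOAV optimization problem is

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ f(x)\quad\text{subject to}\quad\|y-Hx\|_2\le\varepsilon. \tag{2}$$

**Definition 1 (RIP):** The constant $\delta_s(H)$ is the smallest $\delta\ge0$ such that

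$$(1-\delta)\|x\|_2^2\le\|Hx\|_2^2\le(1+\delta)\|x\|_2^2 \tag{3}$$

for every $s$-sparse $x$.

**Definition 2 (admissible point):** A point $x$ is admissible if $\|y-Hx\|_2\le\varepsilon$ and $f(x)\le f(e)$. Its error is $\xi=x-e$.

Every solution of (2) is admissible, and the analysis in [1] uses no other property of the solution. Every admissible point satisfies $\|H\xi\|_2\le2\varepsilon$. Throughout the paper, $0<\delta<1$, $\alpha=1-\delta$, $\beta=1+\delta$, and $s\le N$.

## 3. Conventional Error Bound

Let $S$ be the support of $e$ with $|S|\le K$, and define $\ell(j)$ by $e_j=b_{\ell(j)}$. Assume that $Q_{\min}=\min_{j\notin S}Q_j>0$, and put

$$c^2=\frac1K\sum_{j\in S}\Big(\frac{Q_j-q_{\ell(j),j}}{Q_{\min}}\Big)^2,\qquad I=\sum_{j\notin S}\frac{f_j(0)}{Q_{\min}}. \tag{4}$$

After rearrangement, Theorem 1 of [1] states that if $\delta=\delta_{2K}(H)<1/(1+\sqrt2c)$, then the solution of (2) satisfies

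$$\|\xi\|_2\le(1+c)\,\frac{2\sqrt{1+\delta}\,\varepsilon+2\sqrt2\,\delta I/\sqrt K}{1-\delta-\sqrt2\,c\,\delta}+\frac{2I}{\sqrt K}. \tag{5}$$

When the nonzero letters have coefficients bounded away from zero and $Q_{\min}$ is bounded, $I$ is at least of order $N-K$. In that case (5) does not imply exact recovery even for $\varepsilon=0$.

For $f=\|\cdot\|_1$, the known sharp conditions are

$$\delta_{tK}<\frac t{4-t}\quad(t<4/3,\ tK\ge2),\qquad\delta_{tK}<\sqrt{\frac{t-1}t}\quad(t\ge4/3), \tag{6}$$

which are due to [5] and [4], respectively.

## 4. Proposed Characterization

### 4.1 Smallest Image of a Vector

For $u\in\mathbb R^N$ and $d\in[0,\infty)^N$, let

$$n(u,d)=\sum_{j=1}^N\frac{u_j^2}{u_j^2+d_j}, \tag{7}$$

where $0/0=0$. This is the expected number of nonzero elements of a random vector whose $j$th element takes the value zero or one other value and has mean $u_j$ and variance $d_j$. For an integer $k\ge1$, we define

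$$\begin{aligned}\Psi_k(\xi;\delta)=\sup_{\varphi,\,z,\,d\ge0}\ &\ \alpha\|u\|_2^2-\beta\|z\|_2^2-(\beta-\alpha)\|d\|_1\\ \text{subject to}\ &\ u=\xi\cos\varphi+z\sin\varphi,\quad n(u,d)\le k,\quad n(z,d)\le k.\end{aligned} \tag{8}$$

Our main result is the following theorem.

**Theorem 1:** For every $s\ge2$ and every $\xi\in\mathbb R^N$,

$$\Psi_{s-1}(\xi;\delta)\ \le\ \min_{H:\ \delta_s(H)\le\delta}\|H\xi\|_2^2\ \le\ \Psi_s(\xi;\delta). \tag{9}$$

The second inequality holds with an $N\times N$ matrix $H$ of rank at least $N-1$.

*Proof.* See Appendices A and B. □

The middle term of (9) is a semidefinite program with $2\binom Ns$ matrix inequalities. In contrast, (8) has $2N+1$ variables and two inequality constraints. It is not a convex program, but each of its feasible points with $k=s-1$ gives a lower bound valid for all $H$ with $\delta_s(H)\le\delta$.

### 4.2 Set of Reconstruction Errors

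Define

$$\mathcal E(\varepsilon)=\{\xi\in\mathbb R^N:\ f(e+\xi)\le f(e),\ \ \Psi_{s-1}(\xi;\delta)\le4\varepsilon^2\}. \tag{10}$$

**Theorem 2:** Let $s\ge3$, and let $f:\mathbb R^N\to\mathbb R$ be any function.

1. If $\delta_s(H)\le\delta$, then the error of every admissible point lies in $\mathcal E(\varepsilon)$.
2. Every $\xi\in\mathcal E(\varepsilon)$ is the error of an admissible point for some $v$ with $\|v\|_2\le\varepsilon$ and some $H$ with $\delta_{s-1}(H)\le\delta$ and $\delta_s(H)\le\delta s/(s-2)$.
3. For $\varepsilon=0$, statements 1 and 2 hold for the nonzero errors of exact solutions of (2), if $\mathcal E(0)$ is restricted to those $\xi\ne0$ for which $t=1$ minimizes $f(e+t\xi)$ over $t\in\mathbb R$.
4. If $f$ is convex, statements 1 and 2 hold with $\mathcal E(\varepsilon/2)$ for the exact solutions of

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ \|y-Hx\|_2\quad\text{subject to}\quad f(x)\le f(e). \tag{11}$$

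*Proof.* Statement 1 follows from (9) and $\|H\xi\|_2\le2\varepsilon$.

For statement 2, Theorem 1 at order $s-1$ gives $H$ with $\delta_{s-1}(H)\le\delta$ and $\|H\xi\|_2\le2\varepsilon$. With $v=H\xi/2$, the point $e+\xi$ is admissible. Put $E=H^{\mathrm T}H-\mathbf I$. If $x$ is supported on $T$ with $|T|=s$, then

$$(s-2)\,x^{\mathrm T}Ex=\sum_{i\in T}x_{T\setminus\{i\}}^{\mathrm T}E\,x_{T\setminus\{i\}}-\sum_{i\in T}E_{ii}x_i^2 .$$

The right side is at most $s\delta\|x\|_2^2$ in absolute value, which bounds $\delta_s(H)$.

For statement 3, the whole line $e+\mathbb R\xi$ is feasible when $H\xi=0$, so the restriction is necessary. For the matrix of Theorem 1, the feasible set is exactly this line, so the restriction is sufficient.

For statement 4, the image of a solution of (11) is the projection of $y$ onto a convex set containing $He$. Hence $\|H\xi\|_2\le\|v\|_2\le\varepsilon$. For the converse, take $H$ as above and $v=H\xi$. □

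Theorem 2 is independent of how the error is measured. For any loss function, its supremum over $\mathcal E(\varepsilon)$ is a valid bound for admissible points. No smaller bound remains valid when $\delta$ is multiplied by $s/(s-2)$. In particular, the case $\varepsilon=0$ determines the sharp RIP constant of [12] for sparse models within this factor, for every regularizer.

## 5. Performance Analysis

In this section, $f$ is the SOAV regularizer (1). The smaller of the two directional derivatives of $f_j$ at $e_j$ is

$$\kappa_j=q_{\ell(j),j}-\Big|\sum_{\ell\ne\ell(j)}q_{\ell,j}\operatorname{sgn}(e_j-b_\ell)\Big|.$$

By convexity,

$$f_j(e_j+t)-f_j(e_j)\ge\kappa_j|t|, \tag{12}$$

with equality for one sign of $t$ whenever $|t|\le D$. For the QPSK coefficients of [1], $\kappa_j$ is the estimated log likelihood ratio in favor of the true value of $e_j$.

### 5.1 Recovery Condition

Put $m=2\delta/(1+\delta)$, and define

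$$\chi_m(t)=\begin{cases}0&(t\ge m)\\ m-t&(-2(1-m)\le t\le m)\\ 1+\dfrac{t^2}{4(1-m)}&(t\le-2(1-m)),\end{cases}\qquad s^*(\delta)=\inf_{\lambda\ge0}\sum_{j=1}^N\chi_m(\lambda\kappa_j). \tag{13}$$

**Theorem 3:** Let $s\ge2$, and let the coefficients $q_{\ell,j}\ge0$ be arbitrary.

1. If $\delta_s(H)\le\delta<\bar\delta<1$ and $s\ge s^*(\bar\delta)+1$, then every admissible point satisfies

$$\|\xi\|_2\le\frac{4(1+\bar\delta)\sqrt{1+\delta}}{\bar\delta-\delta}\,\varepsilon. \tag{14}$$

2. If $s\le s^*(\delta)-1/4$, then there is an $H$ with $\delta_s(H)\le\delta$ for which $e$ is not the unique solution of (2) with $\varepsilon=0$.

*Proof.* See Appendix C. □

The quantity $s^*$ is a one-dimensional convex minimum that takes every coefficient into account. The slopes may have either sign, and the vector $e$ need not be sparse.

### 5.2 Closed-Form Bounds and Symbol Errors

Let $S$, $K$, and $Q_{\min}$ be as in Section 3. Choose $w\in(0,Q_{\min}]$ and put

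$$g_j=\frac{(-\kappa_j)_+}w\ \ (j\in S),\qquad B=\frac1w\sum_{j\notin S}\max_\ell\{w|b_\ell|-f_j(b_\ell)+f_j(0)\}. \tag{15}$$

We set $g_j=0$ off $S$ and $\Gamma=\|g\|_2$. By (12), $B=0$ whenever $w\le\kappa_j$ for all $j\notin S$. For $\rho>0$ with $\delta^2(1+\rho)<1$, define the positive number

$$M(\delta,\rho)=\begin{cases}1-\delta&\big(\delta\le1/(1+2\rho)\big)\\ 2\sqrt{\rho(1+\rho)(1-\delta^2)}-2\rho&\big(\delta>1/(1+2\rho)\big).\end{cases} \tag{16}$$

We call the $j$th symbol wrong if rounding $x_j$ to the nearest letter does not give $e_j$.

**Theorem 4:** Let $\delta_s(H)\le\delta$, and let $\xi$ be the error of an admissible point.

1. If $s>K$, $\rho=\Gamma^2/(s-K)$, and $\delta^2(1+\rho)<1$, then

$$\|\xi\|_2\le\sqrt{1+\rho}\ \frac{2\sqrt{1+\delta}\,\varepsilon+\delta B/\sqrt{s-K}}{\sqrt{1-\delta^2}-\delta\sqrt\rho}+\frac B{\sqrt{s-K}}. \tag{17}$$

2. Let $B=0$, $\Gamma>0$, and $1\le r<s-K$. Put $\nu=\max_{|R|=r}\|g_R\|_2/\Gamma$ and $\rho=(1+\nu)\Gamma^2/(s-K-r)$. If $\nu<1$ and $\delta^2(1+\rho)<1$, then

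$$\max_{|R|=r}\|\xi_R\|_2\le\frac{2\varepsilon}{\sqrt{(1-\nu)M(\delta,\rho)}}. \tag{18}$$

In particular, fewer than $r$ symbols are wrong if $\varepsilon<\frac D4\sqrt{r(1-\nu)M(\delta,\rho)}$.

*Proof.* See Appendix D. □

Statement 1 adapts the method of [4], [7] to SOAV. We include it because it contains (5) without any shift of the order. Take $s=2K$ and $w=Q_{\min}$. Since $-\kappa_j\le Q_j-2q_{\ell(j),j}$ and $f_j(t)\ge Q_j|t|-f_j(0)$, we have $\rho\le c^2$ and $B\le2I$. Thus $\delta_{2K}<1/\sqrt{1+c^2}$ suffices, and (17) is at most (5) term by term.

Statement 2 with $r=1$ is a condition for error-free detection. Its constant cannot be improved in the following regime.

**Theorem 5:** Fix an equally spaced alphabet, constants $0<\rho\le c$, and $\delta<1/\sqrt{1+\rho}$. Consider a sequence of problems with uniformly bounded $Q_j$ and $|S|=K$, in which $\kappa_j=-c$ on $S$ and $\kappa_j=1$ off $S$. Assume that

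$$K\to\infty,\qquad N/K\to\infty,\qquad(s-K)/K\to c^2/\rho,\qquad1\le r=o(K).$$

Let $\varepsilon_r$ be the supremum of all $\varepsilon$ such that every admissible point has fewer than $r$ wrong symbols whenever $\delta_s(H)\le\delta$ and $\|v\|_2\le\varepsilon$. Then

$$\varepsilon_r=(1+o(1))\,\frac D4\sqrt{r\,M(\delta,\rho)}. \tag{19}$$

*Proof.* See Appendix E. □

## 6. Examples

We compare the results with [4], [5] in the case $\kappa_j=-1$ on a support of size $K$ and $\kappa_j=1$ elsewhere. This case covers $\ell_1$ optimization and, after scaling, QPSK with equally reliable tentative decisions.

First, the choice $\lambda=m$ in (13) gives $s^*\le4\delta K/(1+\delta)$ for $\delta\le1/2$, and $s^*\le K/(1-\delta^2)$ for $\delta\ge1/2$. These are the two branches of (6), so Theorem 3 recovers both up to the shift of one.

Next, let $N=5K/2$. At $\delta=13/17$, the minimum in (13) is attained at $\lambda=2/5$ and equals $2K$. Hence $\delta_{2K+1}<13/17\approx0.765$ guarantees recovery, while recovery can fail with $\delta_{2K-1}\le13/17$. At these orders, the threshold (6) tends to $0.707$.

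Finally, let $s=2K$ with $K\to\infty$. The optimal element-wise bound for admissible points is

$$\|\xi\|_\infty\le\frac{(2+o(1))\,\varepsilon}{\sqrt{M(\delta,1)}},\qquad M(\delta,1)=\begin{cases}1-\delta&(\delta\le1/3)\\ 2\sqrt{2(1-\delta^2)}-2&(1/3<\delta<1/\sqrt2),\end{cases}$$

where optimality assumes $N/K\to\infty$. At $\delta=0.6$, the bound (5) does not apply. The $\ell_2$ bound of [4], namely $2\sqrt{2(1+\delta)}\,\varepsilon/(1-\sqrt2\delta)$, gives $23.6\,\varepsilon$, whereas the element-wise bound is $3.90\,\varepsilon$. Near the threshold, the former grows like $(1/\sqrt2-\delta)^{-1}$ and the latter like $(1/\sqrt2-\delta)^{-1/2}$.

## 7. Conclusion

We have determined the smallest image of an arbitrary vector under RIP, up to a shift of one in the order. This describes the errors of admissible points for any regularizer. For SOAV, it has led to a nearly exact recovery condition, and we have also obtained the asymptotically optimal noise level for symbol detection under the assumptions of Theorem 5.

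Two questions remain open. With noise, the exact solution of (2) may have a smaller worst-case error than a general admissible point. In addition, our extremal matrices are general real matrices, and we have not imposed the block structure of a complex channel.

## Appendix A: Proof of the Lower Bound in Theorem 1

**Lemma 1:** Let $W$ be symmetric with $x^{\mathrm T}Wx\ge0$ for all $s$-sparse $x$. If $n(u,d)\le s-1$, then $u^{\mathrm T}Wu+\sum_jd_jW_{jj}\ge0$.

*Proof.* An index with $u_j=0$ contributes $d_jW_{jj}\ge0$ and may be deleted. Put $p_j^\circ=u_j^2/(u_j^2+d_j)$, $t_j=u_j/p_j^\circ$, and

$$F(p)=\sum_jp_jt_j^2W_{jj}+\sum_{i\ne j}p_ip_jt_it_jW_{ij}.$$

The quantity in the lemma is $F(p^\circ)$. The function $F$ is affine in each variable, and $F(\mathbf 1_T)=t_T^{\mathrm T}Wt_T\ge0$ for $|T|\le s$. It suffices to show that the minimum of $F$ on $\{p:\ 0\le p_j\le1,\ \sum_jp_j\le s-1\}$ is nonnegative.

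Take a minimizer $p$ with the fewest fractional elements. If it has none, we are done. Otherwise $\sum_jp_j=s-1$, since if not, $F$ would be constant in a fractional element and we could lower that element to zero.

Freeze the integral elements, and regard $F$ as a function of the $n$ fractional ones. Their sum $k$ is an integer with $1\le k<n$, and $F(\mathbf 1_T)\ge0$ for $|T|\le k+1$. If $n=k+1$, then $F$ is nonnegative at all vertices of the cube, and hence at $p$.

Let $n\ge k+2$. By minimality on the hyperplane $\mathbf 1^{\mathrm T}p=k$, we can write

$$F(p+x)=F(p)-\lambda\mathbf 1^{\mathrm T}x+x^{\mathrm T}Ax,$$

where $A$ is symmetric with zero diagonal, and $x^{\mathrm T}Ax\ge0$ whenever $\mathbf 1^{\mathrm T}x=0$. Put

$$\pi=p/k,\qquad a_i=\mathbf 1_{\{i\}}-\pi,\qquad E(T)=\sum_{i,j\in T,\ i\ne j}a_i^{\mathrm T}Aa_j .$$

Then $\mathbf 1^{\mathrm T}a_i=0$ and $\sum_ip_ia_i=0$. For $|T|=k+1$, we have $\mathbf 1_T-p=\pi+\sum_{i\in T}a_i$. Using $(a_i+\pi)^{\mathrm T}A(a_i+\pi)=A_{ii}=0$, we obtain

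$$F(\mathbf 1_T)=F(p)-\lambda+E(T)-k\pi^{\mathrm T}A\pi,\qquad F(0)=F(p)+\lambda k+k^2\pi^{\mathrm T}A\pi .$$

Therefore

$$0\le kF(\mathbf 1_T)+F(0)=(k+1)F(p)+kE(T). \tag{A·1}$$

It remains to find $T$ with $E(T)\le0$. Let $T$ minimize $E$ among the sets of size $k+1$, and put

$$\sigma=\sum_{i\in T}a_i,\qquad\bar a=\sum_{i\in T}p_ia_i,\qquad\eta=\sum_{j\notin T}p_j>0 .$$

Exchanging $i\in T$ with $j\notin T$ cannot decrease $E$, so $a_j^{\mathrm T}A(\sigma-a_i)\ge a_i^{\mathrm T}A(\sigma-a_i)$. We multiply this by $p_j(1-p_i)$ and sum over $i$ and $j$. Since $\sum_{j\notin T}p_ja_j=-\bar a$ and $\sum_{i\in T}(1-p_i)(\sigma-a_i)=\eta\sigma+\bar a$, the result is

$$-\eta\,\bar a^{\mathrm T}A\sigma-\bar a^{\mathrm T}A\bar a\ \ge\ \eta\Big(E(T)-\bar a^{\mathrm T}A\sigma+\sum_{i\in T}p_i\,a_i^{\mathrm T}Aa_i\Big).$$

Both $\bar a^{\mathrm T}A\bar a$ and $a_i^{\mathrm T}Aa_i$ are nonnegative. Hence $E(T)\le0$, and (A·1) gives $F(p)\ge0$. □

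Now let $\delta_s(H)\le\delta$, $G=H^{\mathrm T}H$, and $n(u,d),n(z,d)\le s-1$. We apply Lemma 1 to $(G-\alpha\mathbf I,u)$ and to $(\beta\mathbf I-G,z)$ and add the two inequalities. The diagonal of $G$ cancels, and we obtain

$$\|Hu\|_2^2-\|Hz\|_2^2\ge\alpha\|u\|_2^2-\beta\|z\|_2^2-(\beta-\alpha)\|d\|_1. \tag{A·2}$$

If $u=\xi\cos\varphi+z\sin\varphi$, the Cauchy–Schwarz inequality gives $\|Hu\|_2^2\le\|H\xi\|_2^2+\|Hz\|_2^2$. This proves the first inequality in (9).

## Appendix B: Proof of the Upper Bound in Theorem 1

We may assume that $\xi\ne0$. Let $\mathcal G$ be the set of $G\succeq0$ whose $s\times s$ principal submatrices have spectrum in $[\alpha,\beta]$ and whose second smallest eigenvalue is at least $\alpha$. This set is compact. It suffices to find $G\in\mathcal G$ with $\xi^{\mathrm T}G\xi\le\Psi:=\Psi_s(\xi;\delta)$ and to take $H=G^{1/2}$. The argument below works for any $0<\alpha<\beta$.

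**Step 1: Reduction to $\Psi>0$.** Let $J$ denote the objective function in (8). Since $\|u\|_2^2\le\|\xi\|_2^2+\|z\|_2^2$, we have

$$J\le\alpha\|\xi\|_2^2-(\beta-\alpha)(\|z\|_2^2+\|d\|_1). \tag{A·3}$$

Fix $\beta$. As a function of $\alpha\in(0,\beta)$, the value $\Psi$ is finite, nonnegative, nondecreasing, and convex, and hence continuous. It is positive for $\alpha$ near $\beta$, as shown by $\varphi=0$, $z=0$, and $d_j=\|\xi\|_2^2$.

Suppose that $\Psi=0$ at the given $\alpha$, and let $\alpha_0\ge\alpha$ be the largest zero. Matrices constructed for $\alpha'\downarrow\alpha_0$ belong to $\mathcal G$, and any of their limit points has $\xi^{\mathrm T}G\xi=0$. We may therefore assume that $\Psi>0$.

**Step 2: Optimality conditions.** For small $\eta>0$, we maximize $J+\eta\sum_j\log d_j$ over the feasible points with $d>0$. By (A·3), a maximizer exists. The maximum is positive for small $\eta$, because $\Psi>0$ and increasing $d$ preserves feasibility. Also, $\eta\log t-(\beta-\alpha)t<0$ for all $t>0$ when $\eta<\beta-\alpha$. Thus $\alpha\|u\|_2^2>\beta\|z\|_2^2$ at the maximizer, which implies $u\ne0$ and $\cos\varphi\ne0$. Replacing $\varphi$ by $\varphi+\pi$ if necessary, we take $\cos\varphi>0$.

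Increasing all $d_j$ decreases each active constraint function to first order. Hence the Karush–Kuhn–Tucker (KKT) conditions hold, with multipliers $\lambda,\mu\ge0$ for $n(u,d)\le s$ and $n(z,d)\le s$. Put

$$x_j=\frac{u_j}{u_j^2+d_j},\qquad x_j'=\frac{z_j}{z_j^2+d_j},\qquad\eta_j=\frac\eta{d_j}.$$

Stationarity in $d_j$ reads

$$\Lambda_j:=\alpha+\lambda x_j^2+\eta_j=\beta-\mu x_j'^2. \tag{A·4}$$

Define $\Lambda=\operatorname{diag}(\Lambda_j)$, $a_j=\lambda x_j+\eta_ju_j$, $a'=\mu x'$, and

$$A=\Lambda u-a,\qquad A'=\Lambda z+a',\qquad\zeta=-\xi\sin\varphi+z\cos\varphi .$$

The partial gradients of the Lagrangian in $u$ and $z$ are $2A$ and $-2A'$. Stationarity in $z$ and $\varphi$ therefore gives

$$A'=A\sin\varphi,\qquad\langle A,\zeta\rangle=0. \tag{A·5}$$

Since $z=u\sin\varphi+\zeta\cos\varphi$, it follows that $\langle A,z\rangle=\langle A',u\rangle$. This means that $\gamma:=\langle a',u\rangle=-\langle a,z\rangle$. By complementary slackness,

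$$P:=\langle a,u\rangle=\lambda s+\sum_j\eta_ju_j^2>0,\qquad P':=\langle a',z\rangle=\mu s .$$

**Step 3: Construction of $G$.** Put $\tilde a=a'-\gamma a/P$ and

$$G=\Lambda-\frac{aa^{\mathrm T}}P+\frac{\tilde a\tilde a^{\mathrm T}}{P'+\gamma^2/P}. \tag{A·6}$$

If $\mu=0$, then $a'=0$ and $\gamma=0$, and we omit the last term. Since $\langle\tilde a,u\rangle=0$ and $\langle\tilde a,z\rangle=P'+\gamma^2/P$, we have $Gu=A$ and $Gz=A'$. By (A·5) and $\cos\varphi\ne0$, we obtain $G\zeta=0$.

Let $t$ be supported on $T$ with $|T|\le s$. The Cauchy–Schwarz inequality gives $a_j^2\le(\Lambda_j-\alpha)(\lambda+\eta_ju_j^2)$, and hence

$$\langle a,t\rangle^2\le\sum_{j\in T}(\lambda+\eta_ju_j^2)\cdot\sum_j(\Lambda_j-\alpha)t_j^2\le P\sum_j(\Lambda_j-\alpha)t_j^2 .$$

Therefore $t^{\mathrm T}Gt\ge\alpha\|t\|_2^2$.

If $\mu=0$, then $G\preceq\Lambda=\beta\mathbf I$. If $\mu>0$, we use

$$\langle\tilde a,t\rangle^2\le\Big(P'+\frac{\gamma^2}P\Big)\Big(\frac{\langle a',t\rangle^2}{P'}+\frac{\langle a,t\rangle^2}P\Big),\qquad\frac{\langle a',t\rangle^2}{P'}\le\mu\sum_jx_j'^2t_j^2 ,$$

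together with (A·4). In both cases, $t^{\mathrm T}Gt\le\beta\|t\|_2^2$.

**Step 4: Positive semidefiniteness.** Since $G\succeq\alpha\mathbf I-aa^{\mathrm T}/P$, all eigenvalues of $G$ except the smallest are at least $\alpha$. If $\zeta\ne0$, then zero is an eigenvalue, so it is the smallest one and $G\succeq0$.

Suppose that $\zeta=0$. Then $z=u\sin\varphi$ and $\xi=u\cos\varphi$. The point with $\varphi=0$, $z=0$, and the same $d$ is feasible, and its objective is larger by $(\beta-\alpha)\|u\|_2^2\sin^2\varphi$. Hence $\varphi=0$, $z=0$, $u=\xi$, $\mu=0$, and $G=\beta\mathbf I-aa^{\mathrm T}/P$.

For small $\tau\ge0$, consider $\sin\varphi=\sqrt\tau$ and $z=\sqrt\tau A/\beta$, so that $u=\sqrt{1-\tau}\,\xi+\tau A/\beta$. The constraint on $z$ is inactive. The objective and the other constraint are continuously differentiable in $(\tau,d)$, and our point is a maximizer with $\tau=0$. The KKT multiplier of this restricted problem equals $\lambda$, because (A·4) determines it when $x\ne0$. The condition in $\tau$ is therefore

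$$2\langle A,\ A/\beta-\xi/2\rangle-\|A\|_2^2/\beta\le0 .$$

Substituting $A=\beta\xi-a$ and $\langle a,\xi\rangle=P$, we obtain $\|a\|_2^2\le\beta P$. Thus $G\succeq0$ in this case too, and $G\in\mathcal G$.

**Step 5: Value.** From $\xi=u\cos\varphi-\zeta\sin\varphi$, $G\zeta=0$, and (A·5), we have

$$\xi^{\mathrm T}G\xi=\langle A,u\rangle\cos^2\varphi=\langle A,u\rangle-\langle A',z\rangle .$$

Direct substitution gives $\langle A,u\rangle=\alpha\|u\|_2^2-\lambda\sum_jd_jx_j^2$ and $\langle A',z\rangle=\beta\|z\|_2^2+\mu\sum_jd_jx_j'^2$. By (A·4),

$$\xi^{\mathrm T}G\xi=J+N\eta\le\Psi+N\eta .$$

Letting $\eta\to0$ and using the compactness of $\mathcal G$ completes the proof.

## Appendix C: Proof of Theorem 3

Let $\psi_m(h)=-mh$ for $0\le h\le1$, and $\psi_m(h)=(1-m)h^2-1$ for $h\ge1$. This function is convex and coercive, and $\chi_m(t)=\max_{h\ge0}\{-\psi_m(h)-th\}$. Lagrange duality for linear constraints gives

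$$\min\Big\{\sum_j\psi_m(h_j):\ h\ge0,\ \sum_j\kappa_jh_j\le0\Big\}=-s^*(\delta). \tag{A·7}$$

**Statement 1.** Put $\bar m=2\bar\delta/(1+\bar\delta)$. By (12), $\sum_j\kappa_j|\xi_j|\le0$. If $\xi$ is $(s-1)$-sparse, then $\|\xi\|_2\le2\varepsilon/\sqrt{1-\delta}$, which implies (14).

Otherwise, we choose $\theta>0$ and numbers $p_j$ with $\sum_jp_j=s-1$ such that

$$p_j=\frac{\bar m|\xi_j|}{2\theta}\ \ (|\xi_j|<\theta),\qquad p_j\in\Big[\frac{\bar m}2,1\Big]\ \ (|\xi_j|=\theta),\qquad p_j=1\ \ (|\xi_j|>\theta).$$

This is possible because the sum decreases from the number of nonzero elements of $\xi$ to zero as $\theta$ grows, and the middle case fills its jumps.

Put $u_j=\xi_j/2$ if $|\xi_j|<\theta$, and $u_j=p_j\xi_j/\bar m$ otherwise. Put $z=u-\xi$ and $d_j=u_j^2(1/p_j-1)$, with $d_j=0$ if $\xi_j=0$. Then $|z_j|\le|u_j|$, so $n(z,d)\le n(u,d)=s-1$. In each of the three cases, substitution shows that

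$$u_j^2-z_j^2-\bar m(u_j^2+d_j)=\frac{\theta^2}{\bar m}\big\{\psi_{\bar m}(|\xi_j|/\theta)+p_j\big\}.$$

Let $U=\|u\|_2^2+\|d\|_1$. Summing over $j$ and using (A·7) with $s-1\ge s^*(\bar\delta)$, we obtain $\|u\|_2^2-\|z\|_2^2\ge\bar mU$. Lemma 1 applied to $\beta\mathbf I-H^{\mathrm T}H$ gives $\|Hu\|_2^2\le\beta U$. Thus (A·2) yields

$$\beta(\bar m-m)U\le\|Hu\|_2^2-\|Hz\|_2^2\le2\langle Hu,H\xi\rangle\le4\varepsilon\sqrt{\beta U}.$$

Since $\|\xi\|_2\le2\sqrt U$ and $\bar m-m=2(\bar\delta-\delta)/\{(1+\delta)(1+\bar\delta)\}$, we obtain (14).

**Statement 2.** Some minimizer $h$ of (A·7) has at most one element in $(0,1)$. Indeed, the objective is linear in any two such elements. We can move them, keeping $\sum_j\kappa_jh_j$ fixed and without increasing the objective, until one reaches $0$ or $1$.

Since $s^*>0$, we have $h\ne0$. Moreover,

$$\sum_j(h_j^2-1)_+-m\|h\|_2^2\le\sum_j\psi_m(h_j)+\frac m4\le-s .$$

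For $|T|\le s$, it follows that $\|h_T\|_2^2\le s+\sum_j(h_j^2-1)_+\le m\|h\|_2^2$.

Let $\xi$ be a small positive multiple of $h$, with signs chosen to give equality in (12). Then $f(e+\xi)\le f(e)$. The matrix $H=\sqrt\beta\,(\mathbf I-\xi\xi^{\mathrm T}/\|\xi\|_2^2)$ satisfies $H\xi=0$, and $\delta_s(H)\le\delta$ because $\beta(1-m)=\alpha$.

## Appendix D: Proof of Theorem 4

For $j\notin S$, the function $f_j(t)-f_j(0)-w|t|$ is piecewise linear and bounded below, so it attains its minimum at a letter. Together with (12), this gives

$$\|\xi_{S^{\mathrm c}}\|_1\le\sum_{j\in S}g_j|\xi_j|+B. \tag{A·8}$$

We use the following result [4, Lemma 1.1]. A vector with $\ell_\infty$ norm at most $\theta$ and $\ell_1$ norm at most $l\theta$, for an integer $l\ge1$, is a convex combination of $l$-sparse vectors that are supported within its support and have $\ell_\infty$ norm at most $\theta$.

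Let $U$ be an index set and $k\ge1$ an integer with $|U|+k\le s$. Put $Y=\|\xi_{U^{\mathrm c}}\|_1/\sqrt k$. Let $\xi_0$ be the restriction of $\xi$ to $U$ together with all indices where $|\xi_j|>Y/\sqrt k$, and put $X=\|\xi_0\|_2$. Fewer than $k$ indices are added to $U$. By the quoted result, $\xi=\xi_0+\mathrm E[\zeta]$ for a random vector $\zeta$ such that

- $\zeta$ and $\xi_0$ have disjoint supports of total size at most $s$, and
- $\|\zeta\|_2\le Y$.

**Statement 1.** Take $U=S$ and $k=s-K$. Suppose that $\xi_0$ and $\zeta$ are nonzero, and let $(G_{ij})$ be the Gram matrix of $H\xi_0/X$ and $H\zeta/\|\zeta\|_2$. Its spectrum lies in $[\alpha,\beta]$. Hence $G_{12}^2$ is at most both $(G_{11}-\alpha)(G_{22}-\alpha)$ and $(\beta-G_{11})(\beta-G_{22})$. It follows that

$$G_{12}^2\le(G_{11}-\alpha)(\beta-G_{11})\le\frac{\delta^2G_{11}^2}{1-\delta^2},$$

where the last step is equivalent to $(G_{11}-1+\delta^2)^2\ge0$. Averaging over $\zeta$, we obtain

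$$2\varepsilon\|H\xi_0\|_2\ge\langle H\xi,H\xi_0\rangle\ge\|H\xi_0\|_2^2\Big(1-\frac{\delta Y}{X\sqrt{1-\delta^2}}\Big).$$

Thus $X\le2\varepsilon/\sqrt{1-\delta}+\delta Y/\sqrt{1-\delta^2}$, which also holds if $X=0$. By (A·8), $Y\le\sqrt\rho X+B/\sqrt k$. Solving for $X$ and using $\|\xi\|_2\le\sqrt{X^2+Y^2}\le\sqrt{1+\rho}\,X+B/\sqrt k$ gives (17).

**Statement 2.** Take $U=S\cup R$ and $k=s-K-r$. For $\sigma\in[0,1)$, define the $s$-sparse random vectors

$$u=\sqrt{1-\sigma^2}\Big(\frac{\beta\,\xi_0}{\beta-\alpha\sigma^2}+\frac\zeta{1+\sigma}\Big),\qquad z=\sqrt{1-\sigma^2}\Big(\frac{\alpha\sigma\,\xi_0}{\beta-\alpha\sigma^2}-\frac\zeta{1+\sigma}\Big).$$

They have the same covariance, and $\mathrm E[u]=\sqrt{1-\sigma^2}\,\xi+\sigma\mathrm E[z]$. With $t=(1-\sigma)/(1+\sigma)\in(0,1]$, the Cauchy–Schwarz inequality and (3) give

$$\begin{aligned}\|H\xi\|_2^2&\ge\|H\mathrm E[u]\|_2^2-\|H\mathrm E[z]\|_2^2=\mathrm E\big[\|Hu\|_2^2-\|Hz\|_2^2\big]\\&\ge\frac{2\delta t(1-\delta^2)}{(1+\delta t)^2-(1-\delta^2)}X^2-2\delta tY^2 .\end{aligned}$$

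Write $M=M(\delta,\rho)$. If $\delta\le1/(1+2\rho)$, we take $t=1$. Otherwise we take $t=M/(2\delta\rho)<1$, for which $(1+\delta t)^2=(1+\rho)(1-\delta^2)/\rho$. In both cases,

$$\|H\xi\|_2^2\ge M\,(X^2-Y^2/\rho). \tag{A·9}$$

Put $X_1=\|\xi_R\|_2$ and $X_2=\|\xi_{S\setminus R}\|_2$. Then $X^2\ge X_1^2+X_2^2$, and (A·8) gives

$$Y^2\le\frac{\Gamma^2}k(\nu X_1+X_2)^2\le\rho\,(\nu X_1^2+X_2^2).$$

Hence $4\varepsilon^2\ge M(1-\nu)X_1^2$, which is (18). The last assertion follows because a wrong symbol requires $|\xi_j|\ge D/2$.

## Appendix E: Proof of Theorem 5

Theorem 4 with $w=1$ has $B=0$, $\Gamma=c\sqrt K$, and $\nu=\sqrt{r/K}\to0$. Since $M$ is continuous, this gives the lower bound on $\varepsilon_r$.

For the upper bound, fix $\eta>0$, a bound $\bar Q\ge Q_j$, and a set $R\subset S^{\mathrm c}$ of size $r$. For large $K$, we construct $H$ and $\xi$ such that

$$\delta_s(H)\le\delta,\qquad f(e+\xi)\le f(e),\qquad|\xi_j|=(1+\eta)\frac D2\ \ (j\in R),\qquad\|H\xi\|_2^2\le\{M(\delta,\rho)+\eta\}\|\xi_R\|_2^2 .$$

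On $R$, the signs point toward a neighboring letter. Elsewhere, they are chosen to give equality in (12). With $v=H\xi/2$, the point $e+\xi$ is admissible at $\varepsilon=\|H\xi\|_2/2$ and has at least $r$ wrong symbols. Letting $\eta\to0$ then proves (19).

**Case $\delta\le1/(1+2\rho)$.** Take $H=\sqrt{1-\delta}\,\mathbf I$. Let $\xi$ have magnitude $\bar Q\|\xi_R\|_1/(cK)=o(1)$ on $S$ and vanish outside $R\cup S$. Then $f(e+\xi)\le f(e)$ and $\|\xi_S\|_2^2=O(r^2/K)=o(r)$, as required.

**Case $\delta>1/(1+2\rho)$.** Choose $\delta'\in(1/(1+2\rho),\delta)$ with $M(\delta',\rho)<M(\delta,\rho)+\eta$. Put

$$m=\frac{2\delta'}{1+\delta'},\qquad p=1-\sqrt{\frac{(1-m)(1+\rho)}\rho},\qquad\omega=\frac{\rho p(m-p)}{1-m}.$$

These definitions give

$$1-m=\rho(m-2p+p^2),\qquad M(\delta',\rho)=(1+\delta')\rho(m-2p),\qquad1-\omega=\frac{\rho(m-2p)(1-p)}{1-m},$$

as well as $0<p<m/2$ and $p<\omega<1$.

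Let $T$ be a set of $\lfloor(s-K)/p\rfloor$ indices outside $R\cup S$. Let $\xi^\circ$ have magnitude $\sqrt{(1/\omega-1)/r}$ on $R$, $1/\sqrt K$ on $S$, and $c\sqrt K/|T|$ on $T$, and let it vanish elsewhere. Put

$$a=\omega\,\xi^\circ_{R\cup S}+\xi^\circ_T,\qquad H=\sqrt{1+\delta'}\,\big(\mathbf I-aa^{\mathrm T}/\|a\|_2^2\big).$$

As $K\to\infty$, we have

$$\|\xi^\circ\|_2^2\to1/\omega+\rho p,\qquad\|a\|_2^2\to\omega+\rho p,\qquad\langle a,\xi^\circ\rangle\to1+\rho p .$$

The ratio of the magnitudes of $a$ on $S$ and on $T$ tends to $\omega c/(\rho p)>1$. Hence any $s$ elements of $a$ have squared norm at most $\omega+\rho p^2+o(1)$, which equals $m\|a\|_2^2+o(1)$. Since $(1+\delta')(1-m)=1-\delta'>1-\delta$, we obtain $\delta_s(H)\le\delta$ for large $K$. Furthermore,

$$\frac{\|H\xi^\circ\|_2^2}{\|\xi^\circ_R\|_2^2}\ \to\ (1+\delta')\frac{\rho p(1-\omega)}{\omega+\rho p}=(1+\delta')\rho(m-2p)=M(\delta',\rho).$$

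Finally, we multiply the elements on $T$ by $1-\bar Q\|\xi^\circ_R\|_1/(c\sqrt K)=1-o(1)$, which does not change this limit. We then scale the whole vector by a factor $O(\sqrt r)$ so that its magnitude on $R$ is $(1+\eta)D/2$, and call the result $\xi$.

Outside $R$, the elements of $\xi$ are $O(\sqrt{r/K})$, so equality holds in (12) for large $K$. Therefore

$$f(e+\xi)-f(e)\le\bar Q\|\xi_R\|_1-c\|\xi_S\|_1+\|\xi_T\|_1=0,$$

which completes the construction.
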